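# An Oversampling Threshold for Parametric Optimization with Finitely Many KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual solution of a parametric optimization problem can be approximated by fitting $K$ basis functions to the KKT conditions at $N$ test parameters. If KKT points are not unique, a fit with zero residual may jump between them. We ask how many test parameters prevent this. We assume that the parameters range over a cube and that each has finitely many KKT points, and we use normalized Gaussians on a fine uniform grid. For every $\varepsilon>0$ we give a problem-independent test set with $N\le(1+\varepsilon)K$ on which bounded values and a sufficiently small residual force uniform closeness to one continuous KKT branch. If $N/K\to1$, this fails for every basis and every test set. For uniformly separated branches and small $\varepsilon$, the admissible error at the test parameters is exponentially small in $K/(N-K)$, and we determine its worst-case exponent up to a constant factor. An interior convergence result covers uniformly bounded sums of unnormalized Gaussians whose width grows relative to the grid.

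**Keywords** Parametric optimization · Radial basis functions · Multiple KKT points · Oversampling · Continuous selections

**Mathematics Subject Classification** 90C31 · 65D12 · 94A20

## 1 Introduction

This paper concerns approximate solution functions of parametric optimization problems with several KKT points. De Marchi, Dreves, Gerdts, Gottschalk and Rogovs [4] insert a combination of $K$ Gaussians into the KKT conditions and minimize the residual at $N\le K$ test parameters. Under rank and curvature assumptions, they prove that every stationary point yields a KKT point at each test parameter. Their Example 3.1 shows that these points need not fit together, and they leave remedies for future work. The ambiguity is large. For $N=K$ and $r$ KKT points per parameter there are $r^K$ interpolants with zero residual, while there may be only $r$ continuous solution functions, or none. We ask how large $N$ must be before a small residual excludes the wrong ones.

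Two established lines of work bear on this question. The first is path-following [7], where consecutive solutions are linked by construction. The least-squares approach has no such link. An error bound as in [4, Sect. 4] does not supply one, because it places each value near some KKT point without saying which. The harm done by inconsistent choices in learned solution maps is studied in [8]. For differential equations, the gap between sampled residuals and true errors is examined in [12].

The second line is sampling theory. Bounded combinations of the integer shifts of a Gaussian are determined by their values on any separated set of lower density greater than one [1, 6]. If each real value is known only up to sign, the critical density is two [5]. The proof in [5] multiplies two such functions. With $r$ candidate values, the same device requires density greater than $r$. A Lipschitz estimate also rules out jumps, but it needs a density inversely proportional to the distance between the KKT points.

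We show that the necessary amount of oversampling depends on neither the number of KKT points nor their distance. It suffices to add to the grid an arbitrarily sparse arithmetic progression with a suitable irrational step. This does not conflict with [5], since our candidate values stay fixed while the grid is refined. The price of a small surplus $N-K$ is a small tolerance, for which we prove matching bounds. We know of no earlier threshold of this kind for residual-based approximation.

Our proof follows the pattern of a theorem of Szegő and Helson, by which a finitely valued sequence with a spectral gap is periodic, see [3]. One predicts the next value approximately, rounds it, and applies the pigeonhole principle. Prediction and rounding also underlie the recovery from modulo samples in [13]. The additional ingredients here are a prediction estimate for Gaussians on a nonperiodic set, with the right dependence on its density, and the step from periodic to constant functions.

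Section 2 fixes the setting, and Sect. 3 contains the estimates for Gaussian sums. In Sect. 4 we prove convergence to a single branch. The upper and lower tolerance bounds follow in Sect. 5, and Sect. 6 lists some limitations and open questions.

## 2 Problem Setting

For $p\in P:=[0,1]^d$ consider

$$\min_x f(x,p)\quad\text{s.t.}\quad h(x,p)=0,\quad g(x,p)\le0. \tag{1}$$

Let $z=(x,\lambda,\mu)\in\mathbb R^m$ collect the primal and dual variables. With the Lagrange function $L$ and the componentwise Fischer–Burmeister function $\Phi$, the residual of [4] and the set of KKT points are

$$F(z,p):=\begin{pmatrix}\nabla_xL(z,p)\\ h(x,p)\\ \Phi(-g(x,p),\lambda)\end{pmatrix},\qquad S_p:=\{z\mid F(z,p)=0\}.$$

We assume throughout that $F$ is continuous. A *branch* is a continuous function $z:P\to\mathbb R^m$ with $z(p)\in S_p$ for all $p$.

For $n\in\mathbb N$ we take the $K=(n+1)^d$ basis parameters $\hat p_k=k/n$, $k\in\{0,\dots,n\}^d$. Given $b>0$, let $\Psi(p,q):=\exp(-bn^2\|p-q\|^2)$. The width used in [4] corresponds to $b=\ln2$. We denote by $Z_n$ the space of functions

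$$\tilde z(p)=\frac{\sum_kw^k\,\Psi(p,\hat p_k)}{\sum_k\Psi(p,\hat p_k)},\qquad w^k\in\mathbb R^m. \tag{2}$$

The numerator is the ansatz of [4]. The denominator is a standard normalization [11]. It removes the saturation error [10], which otherwise prevents convergence for fixed $b$. Unnormalized sums are treated in Theorem 4.2.

**Assumption 1** The number $\sigma>1$ is irrational and $\operatorname{dist}(\sigma,\mathbb Z)\ge1/3$.

For instance, $\sigma=j+\sqrt2$ is admissible for every $j\in\mathbb N$. We define the test set $T_n$ by

$$\Gamma:=\mathbb Z\cup\sigma\mathbb Z,\qquad T_n:=\tfrac1n\,(\Gamma\cap[0,n])^d .$$

It contains the basis parameters and has $N\le(1+1/\sigma)^dK$ elements. Thus $N\le(1+\varepsilon)K$ if $\sigma$ is large. The least-squares problem of [4] becomes

$$\min_{\tilde z\in Z_n}\ R_n(\tilde z):=\frac12\sum_{p\in T_n}\|F(\tilde z(p),p)\|^2. \tag{3}$$

Our criterion uses the largest test residual

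$$\rho_n(\tilde z):=\max_{p\in T_n}\|F(\tilde z(p),p)\|\le\sqrt{2R_n(\tilde z)}.$$

It applies regardless of how the weights were computed.

## 3 Rigidity of Gaussian Sums

In this section we work in one variable, with grid size one. A *Gaussian sum* is a finite sum $U(t)=\sum_kc_ke^{-b(t-k)^2}$ with integer centers $k$ and coefficients $c_k\in\mathbb R^m$. The letter $C$ denotes constants that depend only on $b$.

Suppose that the centers lie in $\{0,\dots,n\}$. Then $e^{bt^2}U(t)$ is a polynomial of degree at most $n$ in $e^{2bt}$, a substitution also used in [1]. For any set $X$ of $n+1$ real nodes, Lagrange interpolation gives $U(t)=\sum_{x\in X}L_x(t)U(x)$ with

$$L_x(t)=e^{-b(t^2-x^2)+bn(t-x)}\prod_{y\in X\setminus\{x\}}\frac{\sinh(b(t-y))}{\sinh(b(x-y))}.$$

Define $\phi_X(t):=\sum_{y\in X}|t-y|-t^2+nt$. For real $s,\tau$ we have

$$|2\sinh(bs)|=e^{b|s|}(1-e^{-2b|s|}),\qquad |2\sinh(b(s+i\tau))|\le e^{b|s|}(1+e^{-2b|s|}).$$

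Assume that the nodes have mutual distances of at least $1/6$. Then $\prod_y(1+e^{-2b|t-y|})\le C$ and $\prod_{y\ne x}(1-e^{-2b|x-y|})\ge1/C$. Therefore

$$|L_x(t+i\tau)|\le C\exp\big(b(\phi_X(t)-\phi_X(x)-|t-x|)\big),\qquad t\in\mathbb R,\ |\tau|\le1. \tag{4}$$

For $X=\{0,\dots,n\}$ we simply write $\phi$. At the nodes, $\phi$ equals $\phi_0:=n(n+1)/2$. At distance $s$ from the nearest node it equals $\phi_0+s-s^2$. Hence

$$\phi\le\phi_0+\tfrac14\ \text{ on }\mathbb R,\qquad \phi\ge\phi_0\ \text{ on }[0,n]. \tag{5}$$

This gives the familiar locality of Gaussian interpolation, uniformly up to the boundary.

**Lemma 3.1** *Every Gaussian sum with centers in $\{0,\dots,n\}$ satisfies*

$$\|U(t)\|+\|U'(t)\|\le C\sum_{k=0}^ne^{-b|t-k|}\|U(k)\|,\qquad t\in\mathbb R.$$

**Proof** By (4) and (5), $|L_k(t+i\tau)|\le Ce^{-b|t-k|}$ for $|\tau|\le1$. Cauchy's estimate gives the same bound for $L_k'(t)$. □

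By translation, the lemma applies to any block of consecutive integers containing the centers. Next, we show that the extra nodes in $\Gamma$ allow extrapolation.

**Lemma 3.2** *Let Assumption 1 hold. There is a constant $C_1$, depending only on $b$, with the following property. Let $0<\eta\le1/2$ and $W:=C_1\sigma\ln(1/\eta)$. Let $U$ be a Gaussian sum with $\|U\|\le1$ on $\mathbb R$ and $\|U\|\le\eta^{C_1\sigma}$ at the points of $\Gamma$ in a closed interval of length $W$. Then $\|U\|\le\eta$ on both adjacent intervals of length one.*

**Proof** By symmetry, it suffices to consider the interval $[t_0-W,t_0]$ and a point $t\in[t_0,t_0+1]$. We exchange $J\ge2$ interpolation nodes to the right of $t_0$ for extra nodes to its left.

Let $k_1<\dots<k_J$ be the first $J$ integers greater than $t_0$. By Assumption 1, at least one of any two consecutive points of $\sigma\mathbb Z$ has distance at least $1/6$ from $\mathbb Z$. Choose $J$ such points $x_1,\dots,x_J$ in $[t_0-2J\sigma,t_0]$. After translating everything by an integer and adding zero coefficients, we may assume that the centers are $0,\dots,n$ and that all $x_j,k_j$ lie in $[0,n]$. Put

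$$X:=\big(\{0,\dots,n\}\setminus\{k_1,\dots,k_J\}\big)\cup\{x_1,\dots,x_J\}.$$

Then $\phi_X=\phi+\chi$, where

$$\chi(s):=\sum_{j=1}^J\big(|s-x_j|-|s-k_j|\big),\qquad |\chi|\le\Delta:=\sum_{j=1}^J(k_j-x_j)\le3\sigma J^2 .$$

Every node $x\in X$ with $x>t_0$ exceeds $k_J$, so that $\chi(x)=\Delta$. Since $k_j-t\ge j-2$, we also have

$$\chi(t)=\Delta-2\sum_{j=1}^J\max\{k_j-t,0\}\le\Delta-(J-1)(J-2).$$

Split the interpolation formula into the nodes with $x>t_0$, with $t_0-W\le x\le t_0$, and with $x<t_0-W$. From (4) and (5) we obtain

$$\|U(t)\|\le Ce^{-b(J-1)(J-2)}+Ce^{6b\sigma J^2}\big(\eta^{C_1\sigma}+e^{-bW}\big).$$

Choose the smallest $J\ge2$ for which the first term is at most $\eta/2$. Then $J^2\le C\ln(1/\eta)$, and the second term is at most $C\eta^{-C\sigma}(\eta^{C_1\sigma}+\eta^{bC_1\sigma})$. This is at most $\eta/2$ if $C_1$ is large enough. □

We now come to the main lemma. Let

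$$G_n(t):=\sum_{k=0}^ne^{-b(t-k)^2},\qquad G(t):=\sum_{k\in\mathbb Z}e^{-b(t-k)^2},\qquad g_0:=e^{-b/4}.$$

The function $G$ is smooth and has period one, and $g_0\le G_n\le G\le C$ on $[0,n]$.

**Lemma 3.3** *Let Assumption 1 hold. There is a constant $C_2\ge1$, depending only on $b$, such that for all $0<\eta\le1/2$ and $r\in\mathbb N$ there is $T=T(b,\sigma,\eta,r)\ge1$ with the following property. Assume that*

- *$u=U/G_n$ for a Gaussian sum $U$ with centers in $\{0,\dots,n\}$, and $\|u(k)\|\le1$ for $k=0,\dots,n$;*
- *$A\subset\mathbb R^m$ has at most $r$ points, with mutual distances of at least $4\eta$;*
- *$I\subset[0,n]$ is a closed interval of length at least $T$, and $\operatorname{dist}(u(s),A)\le\delta:=\eta^{C_2\sigma}$ for all $s\in\Gamma\cap I$.*

*Then there is a single point $a\in A$ with $\|u-a\|\le\eta$ on $I$.*

**Proof** By Lemma 3.1, $U$ and $U'$ are bounded by $C$ on $\mathbb R$. For $s\in\Gamma\cap I$, we call the point $a(s)\in A$ nearest to $u(s)$ the *label* of $s$. Labels have norm at most $C$.

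Only finitely many constants $C$ occur below, and none depends on $C_2$. We can therefore fix $C_2$ so large that $C\delta<g_0\eta$ and $\delta\le(g_0\eta/C)^{C_1\sigma}$ for all of them. Lemma 3.2, applied with $g_0\eta/C$ in place of $\eta$, gives a length $W$ such that:

**(E)** If a Gaussian sum is bounded by $C$ on $\mathbb R$, and by $C\delta$ at the points of $\Gamma$ in a closed interval of length $W$, then it is bounded by $g_0\eta$ on both adjacent unit intervals.

Choose $D\ge1$, independently of $n$, with $e^{-bD}\le\delta$ and $G-G_n\le\delta$ on $[D,n-D]$. Write $I=[t_0-D,t_1+D]$. Then

$$\|U(s)-G(s)a(s)\|\le C\delta\qquad\text{for } s\in\Gamma\cap[t_0,t_1]. \tag{6}$$

Since $\sigma$ is irrational, we can choose more than $r^{2W+2}$ pairs of positive integers $(q_i,l_i)$ with distinct $q_i$ and $|q_i-l_i\sigma|\le\delta$. Let $q^*$ be the largest $q_i$. The multiples of any positive integer are dense modulo $\sigma$. Hence there is $H$ such that, for all $q\in\{1,\dots,q^*\}$ and $t\in\mathbb R$, some $\nu\in\{1,\dots,H\}$ satisfies $\operatorname{dist}(t+\nu q,\sigma\mathbb Z)\le\delta$. We set

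$$T:=4D+W+(H+2)q^*+1.$$

*Step 1: The labels of the integers are periodic.* Let $s\in\Gamma\cap[t_0,t_1-q^*-1]$. Put $s^i:=s+q_i$ if $s\in\mathbb Z$, and $s^i:=s+l_i\sigma$ otherwise. Then $s^i\in\Gamma\cap[t_0,t_1]$ and $|s^i-s-q_i|\le\delta$. Thus (6) yields

$$\|U(s+q_i)-G(s)a(s^i)\|\le C\delta .$$

The set $\Gamma\cap[t_0,t_0+W]$ has at most $2W+2$ points. So there are indices with $q_i<q_j$ and $a(s^i)=a(s^j)$ on this set. Consider $V:=U(\cdot+q_j)-U(\cdot+q_i)$. For every $s$ as above we have

$$\|V(s)\|\le C\delta\ \text{ if }a(s^i)=a(s^j),\qquad \|V(s)\|\ge4g_0\eta-C\delta>g_0\eta\ \text{ otherwise}.$$

By (E), the labels also agree on the next unit interval. The bound $C\delta$ is thereby restored there, with the same constant. By induction, the labels agree for all these $s$. Hence the labels of the integers in $[t_0+q^*,t_1-q^*-1]$ have period $q:=q_j-q_i$.

*Step 2: The function $u$ is almost constant on an interval of length $W$.* Let $t\in I_0:=t_0+q^*+D+[0,W]$. Choose $\nu\le H$ and $s\in\sigma\mathbb Z$ with $|t+\nu q-s|\le\delta$. By Step 1, (6) and the choice of $T$, the Gaussian sum $U(\cdot+\nu q)-U$ is bounded by $C\delta$ at the integers in $[t-D,t+D]$. At all other integers it is bounded by $C$. Lemma 3.1 gives

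$$\|U(t+\nu q)-U(t)\|\le C(\delta+e^{-bD})\le C\delta.$$

Moreover, (6) gives $\|U(t+\nu q)-G(t)a(s)\|\le C\delta$. Together these imply $\|u(t)-a(s)\|\le C\delta<\eta$. Since $u(I_0)$ is connected, the label $a:=a(s)$ is the same for all $t\in I_0$.

*Step 3: This label spreads over $I$.* The Gaussian sum $V:=U-aG_n$ is bounded by $C\delta$ on $I_0$. For $s\in\Gamma\cap I$ we have $\|V(s)\|\le C\delta$ if $a(s)=a$, and $\|V(s)\|>g_0\eta$ otherwise. We repeat the induction of Step 1, moving from $I_0$ in both directions. It shows that $\|V\|\le g_0\eta$ on $I$. Dividing by $G_n$ completes the proof. □

**Remark 3.1** The lemma fails for rational $\sigma$. Take $c_k=(-1)^k$. Far from the ends of $[0,n]$, the function $u$ is arbitrarily close to a nonconstant function of period two, which takes only finitely many values on $\Gamma$.

## 4 Convergence to a Single Branch

From now on, $C$ may also depend on $d$. Let $\tilde z\in Z_n$ and $a\in\mathbb R^m$. Applying Lemma 3.1 in each variable to the numerator of $\tilde z-a$ gives

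$$\|\tilde z(p)-a\|\le C\sum_ke^{-b\|np-k\|_1}\,\|\tilde z(\hat p_k)-a\|,\qquad p\in P. \tag{7}$$

In particular, interpolation at the basis parameters is uniquely solvable in $Z_n$. If $z$ is continuous with modulus of continuity $\omega_z$, the choice $a=z(p)$ yields

$$\max_P\|\tilde z-z\|\le C\Big(\max_k\|\tilde z(\hat p_k)-z(\hat p_k)\|+\omega_z(1/n)\Big). \tag{8}$$

We can now answer the question from the introduction. KKT points may merge, appear or disappear as the parameter varies, and no second-order condition is needed.

**Theorem 4.1** *Let Assumption 1 hold, let $b>0$ be fixed, and let $S_p$ be finite for every $p\in P$.*

*(a) For all $M,\eta>0$ there are $\tau>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\tilde z\in Z_n$ satisfies $\max_{T_n}\|\tilde z\|\le M$ and $\rho_n(\tilde z)\le\tau$, then there is a branch $z$ with $\max_P\|\tilde z-z\|\le\eta$.*

*(b) For every branch $z$, its interpolants $\tilde z_n\in Z_n$ at the basis parameters converge uniformly to $z$, and $\rho_n(\tilde z_n)\to0$.*

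**Proof** Part (b) follows from (8) and the continuity of $F$.

For (a), consider functions $\tilde z_n\in Z_n$, along some sequence $n\to\infty$, with $\max_{T_n}\|\tilde z_n\|\le M$ and $\rho_n(\tilde z_n)\to0$. It suffices to find a subsequence converging uniformly to a branch. By (7), the functions are uniformly bounded.

Fix $p_*\in P$. If test parameters $p_n$ tend to $p_*$, then every accumulation point of $\tilde z_n(p_n)$ lies in $S_{p_*}$. In particular, $S_{p_*}\neq\emptyset$. Let $0<\kappa\le1/2$ be so small that distinct points of $S_{p_*}$ have distance at least $4M\kappa$. By the same observation, there is $0<\varrho\le1$ such that, with $B:=\{p\in P\mid\|p-p_*\|_\infty\le\varrho\}$,

$$\operatorname{dist}(\tilde z_n(p),S_{p_*})\le M\kappa^{C_2\sigma}\qquad\text{for all } p\in T_n\cap B\text{ and all large }n.$$

Take a line parallel to a coordinate axis through a basis parameter in $B$. In grid units, the restriction of $\tilde z_n/M$ to this line has the form required in Lemma 3.3, and the part of the line in $B$ has length at least $n\varrho$. For large $n$, the lemma applies with $A=S_{p_*}/M$. Thus $\tilde z_n$ stays within $M\kappa$ of one point of $S_{p_*}$ on this segment.

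Neighboring basis parameters in $B$ lie on a common segment. Hence one point $a_n\in S_{p_*}$ serves for all basis parameters in $B$. Now (7) gives

$$\|\tilde z_n(p)-a_n\|\le CM\kappa+o(1)\qquad\text{uniformly for }p\in P,\ \|p-p_*\|_\infty\le\varrho/2 .$$

Since $\kappa$ can be arbitrarily small, the sequence is equicontinuous at $p_*$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The observation on accumulation points shows that its limit is a branch. □

This has a consequence for the least-squares problem itself.

**Corollary 4.1** *In the setting of Theorem 4.1, let $d=1$ and let $F$ be locally Lipschitz. Assume that a Lipschitz branch exists and that $\{(z,p)\mid\|F(z,p)\|\le\tau_0\}$ is bounded for some $\tau_0>0$. Then (3) has global minimizers for large $n$, and their uniform distance to the set of branches tends to zero.*

**Proof** By (8), the interpolant of the Lipschitz branch satisfies $R_n=O(N/n^2)=O(1/n)$. On the closed set $\{R_n\le\tau_0^2/2\}$, the test values are bounded independently of $n$. By (7), this set is compact. So minimizers exist for large $n$ and satisfy $\rho_n=O(n^{-1/2})$. Theorem 4.1 (a) applies. □

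**Example 4.1** In [4, Example 3.1] the only branch is $x(p)=p$ with zero multipliers, but each end of the parameter interval has a second KKT point. After rescaling the interval, Theorem 4.1 shows that bounded approximations with $\rho_n\to0$ converge to this branch, including at both ends.

Next, consider the unconstrained problem with

$$f(x,p)=\tfrac14x^4-\tfrac12x^2-(2p-1)x,\qquad p\in[0,1].$$

A branch would satisfy $x(p)^3-x(p)=2p-1$ and pass from $x(0)<-1$ to $x(1)>1$. It would then take each of the values $-1,0,1$ at $p=1/2$, so no branch exists. Testing only at the basis parameters gives residual zero for every $n$. With the test set $T_n$, Theorem 4.1 shows that $\inf_{Z_n}\rho_n$ stays away from zero for large $n$. Thus the extra parameters also detect the absence of a branch. ◇

We turn to the unnormalized sums of [4]. Here we let $b$ tend to zero, so that the saturation error vanishes. Let $\mathcal B$ be the class of entire functions with $\sup_{t\in\mathbb C}\|u(t)\|e^{-\pi|\operatorname{Im}t|}<\infty$. We use two classical facts, see [9]:

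- A nonzero function in $\mathcal B$ has at most $(1+o(1))T$ zeros in each of $[0,T]$ and $[-T,0]$ as $T\to\infty$ (Cartwright–Levinson).
- A function in $\mathcal B$ that vanishes on $\mathbb Z$ equals $c\sin\pi t$ for a constant vector $c$.

**Lemma 4.1** *Let Assumption 1 hold and let $\theta,\theta'\in\mathbb R$. If $u\in\mathcal B$ maps $\Gamma':=(\theta+\mathbb Z)\cup(\theta'+\sigma\mathbb Z)$ into a finite set $A$, then $u$ is constant.*

**Proof** We may assume $\theta=0$. By Montel's theorem, there are integers $q_1<q_2<\dots$ with $\operatorname{dist}(q_i,\sigma\mathbb Z)\to0$ for which $u(\cdot+q_i)$ converges locally uniformly. Then $v_i:=u(\cdot+q_{i+1})-u(\cdot+q_i)$ tends to zero locally uniformly. Since $u'$ is bounded on $\mathbb R$, we also have $\operatorname{dist}(v_i,A-A)\to0$ uniformly on $\Gamma'$. Let $2\kappa>0$ be a lower bound for the norms of the nonzero elements of $A-A$.

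Suppose that, for infinitely many $i$, some $s_i\in\Gamma'$ satisfies $\|v_i(s_i)\|\ge\kappa$. Choose $s_i$ of smallest modulus. Then $|s_i|\to\infty$, say $s_i\to+\infty$. Along a subsequence, $v_i(\cdot+s_i)$ converges to some $v\in\mathcal B$ with $v(0)\ne0$, and $\Gamma'-s_i$ converges to a set of the same form as $\Gamma'$. By the choice of $s_i$, the function $v$ vanishes at all negative points of this set. These have density $1+1/\sigma$, contradicting the first fact.

Hence $\|v_i\|<\kappa$ on $\mathbb Z$ for some $i$. As $v_i(\mathbb Z)\subset A-A$, the function $v_i$ vanishes on $\mathbb Z$. For the even number $q:=2(q_{i+1}-q_i)$, the second fact gives $u(t+q)-u(t)=c\sin\pi t$. Iterating and using boundedness, we find $c=0$. Since $\theta'+\sigma\mathbb Z$ is dense modulo $q$, we get $u(\mathbb R)\subset A$. So $u$ is constant. □

**Theorem 4.2** *Let Assumption 1 hold, let every $S_p$ be finite, and let $b=b_n\to0$. Let the functions $\tilde z_n=\sum_kw_n^k\Psi(\cdot,\hat p_k)$ be uniformly bounded on $\mathbb R^d$. Assume that their residuals tend to zero uniformly over the test parameters in each compact subset of $(0,1)^d$. Then a subsequence converges locally uniformly on $(0,1)^d$ to a continuous function $z$ with $z(p)\in S_p$.*

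*Conversely, if also $n^2b_n\to\infty$, then every branch is the locally uniform limit on $(0,1)^d$ of such a sequence.*

**Proof** Gaussian sums, also with complex coefficients, satisfy

$$U(t\pm i\pi/b)=e^{\pi^2/b}e^{\mp2\pi it}U(t).$$

The three-lines theorem therefore gives $\|U(t+iy)\|\le e^{\pi|y|}\sup_{\mathbb R}\|U\|$ for $|y|\le\pi/b$.

Let $p_n\to p_*\in(0,1)^d$, and apply this estimate in each variable. Along a subsequence, $t\mapsto\tilde z_n(p_n+t/n)$ converges locally uniformly to an entire function $u$ that belongs to $\mathcal B$ in each variable. Along a further subsequence, the rescaled test sets converge to a product of sets as in Lemma 4.1. On this product, $u$ takes values in $S_{p_*}$. By the lemma, $u$ is constant on the product. By the first fact above, used in each variable, it is constant everywhere.

This argument applies to every subsequence, so $\operatorname{dist}(\tilde z_n(p_n),S_{p_*})\to0$. Thus, for each $\kappa>0$, some ball around $p_*$ is mapped into the $\kappa$-neighborhood of $S_{p_*}$ for all large $n$. For small $\kappa$, the connected image lies within $\kappa$ of a single point. We conclude as in Theorem 4.1.

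For the converse, take $w_n^k=(b_n/\pi)^{d/2}z(\hat p_k)$. By Poisson summation, $(b_n/\pi)^{1/2}G\to1$ uniformly. The Gaussians have width $1/(n\sqrt{b_n})\to0$. Hence these sums are uniformly bounded and converge to $z$ locally uniformly in the interior, where their residuals tend to zero. □

## 5 Tolerance Estimates

We return to fixed $b$ and the space $Z_n$. For separated branches, we can say how accurate the values at the test parameters must be. We measure accuracy by the distance to $S_p$, which does not depend on the scaling of $F$. A Hölderian error bound that is uniform in $p$, where available, converts this into a residual tolerance.

**Theorem 5.1** *Let Assumption 1 hold. Assume that $S_p=\{z^1(p),\dots,z^r(p)\}$ for branches with $\|z^j\|\le M$ and $\|z^i-z^j\|\ge\gamma$ on $P$ for $i\ne j$, where $0<\gamma\le M$. With $C_2$ from Lemma 3.3, put*

$$\delta_0:=M\Big(\frac{\gamma}{16M}\Big)^{C_2\sigma}.$$

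*Then, for all sufficiently large $n$, every $\tilde z\in Z_n$ with $\delta:=\max_{p\in T_n}\operatorname{dist}(\tilde z(p),S_p)\le\delta_0$ satisfies*

$$\max_P\|\tilde z-z^j\|\le C\big(\delta+\omega_{z^j}(1/n)\big)$$

*for some $j$. The constant $C$ depends only on $b$ and $d$.*

**Proof** Let $\eta:=\gamma/(16M)$ and take $T$ from Lemma 3.3. Note that $\delta_0\le\gamma/16$. Let $n\ge T$ be so large that each branch varies by at most $\delta_0$ on segments of length $T/n$.

Two neighboring basis parameters lie on an axis-parallel segment in $P$ of this length. Let $p_*$ be one of them. On the segment, Lemma 3.3 applies to $\tilde z/(2M)$ and $A=S_{p_*}/(2M)$, because $2\delta_0/(2M)=\eta^{C_2\sigma}$. So $\tilde z$ stays within $\gamma/8$ of one point $z^j(p_*)$. Consequently, $z^j$ is the unique nearest branch at both basis parameters. The index $j$ is therefore the same on the whole grid, and (8) proves the claim. □

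Since $\sigma\le2^dK/(N-K)$, the exponent in $\delta_0$ is at most a constant times $K/(N-K)$. The next result shows that no basis and no test set can improve this order. Its proof is a pigeonhole argument of the type used for Siegel's lemma, compare [2]. We use Vaaler's theorem [14]: every $\nu$-dimensional linear subspace meets $[-1/2,1/2]^N$ in a set of $\nu$-dimensional volume at least one.

**Theorem 5.2** *Let $\ell\in\mathbb N$, $\gamma:=1/\ell$ and $S:=\{j\gamma\mid j=-\ell,\dots,\ell\}$. Consider the unconstrained scalar problem with $\nabla_xf(x,p)=\prod_{a\in S}(x-a)$, whose branches are the constants $a\in S$. Let $Z$ be any space of continuous real functions on $P$ of dimension $K\ge1$, and let $p_1,\dots,p_N\in P$ with $N>K$. Assume that*

$$\delta:=10\,(\ell+1)^{-(N-1)/(N-K)}<\gamma/4 .$$

*Then there is $\tilde x\in Z$ with $\operatorname{dist}(\tilde x(p_i),S)\le\delta$ for all $i$, but $\max_P|\tilde x-a|>\gamma/4$ for every $a\in S$.*

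**Proof** If a nonzero function in $Z$ vanishes at all $p_i$, scale it to maximum norm one. It has the required properties.

Otherwise, the vectors of test values form a subspace $E\subset\mathbb R^N$ of codimension $\nu:=N-K$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Choose $y$ uniformly at random from $\{0\}\times\{0,\gamma,\dots,1\}^{N-1}$, and let $\bar y$ be its mean. The coordinates are independent with variances at most $1/4$, so $\|\Pi(y-\bar y)\|^2$ has mean at most $\nu/4$. Hence at least half of these vectors satisfy $\|\Pi(y-\bar y)\|\le\sqrt{\nu/2}$.

The set $Q:=[-\delta/2,\delta/2]^N\cap E^\perp$ has volume at least $\delta^\nu$. Suppose that the translates $\Pi y+Q$ belonging to the vectors just selected are pairwise disjoint. They lie in a ball of radius $\sqrt{\nu/2}+\delta\sqrt N/2$, and the unit ball in $\mathbb R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$. Thus

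$$\tfrac12\,10^\nu=\tfrac12(\ell+1)^{N-1}\delta^\nu\le(2\pi e)^{\nu/2}\Big(\frac1{\sqrt2}+\frac\delta2\sqrt{N/\nu}\Big)^\nu .$$

We have $N/\nu\le2(N-1)/\nu\le2\log_2(10/\delta)$ and $\delta<1/4$. This implies $\delta\sqrt{N/\nu}<0.82$. Taking $\nu$-th roots gives $5\le\sqrt{2\pi e}\,(0.71+0.41)<4.7$, a contradiction.

Hence there are $y\ne y'$ with $\|\Pi(y-y')\|_\infty\le\delta$. Let $\tilde x\in Z$ have the test values $(y-y')-\Pi(y-y')$. All entries of $y-y'$ lie in $S$. The first is zero, and another has modulus at least $\gamma$. So the test values are within $\delta$ of $S$, and two of them differ by at least $\gamma-2\delta>\gamma/2$. □

**Corollary 5.1** *Let $f(x,p)=x^4/4-x^2/2$, without constraints. Consider any sequence of spaces of continuous real functions on $P$ with dimensions $K\to\infty$, and any test sets with $\limsup N/K\le1$. For large $K$, these spaces contain functions that are bounded by $2$ at the test parameters, whose largest test residuals tend to zero, and whose uniform distance from every branch exceeds $1/4$.*

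**Proof** If $N\le K$, add test parameters until $N=K+1$. Then $(N-1)/(N-K)\to\infty$, and Theorem 5.2 applies with $\ell=1$. □

**Remark 5.1** For the problem in Theorem 5.2, the two bounds match. Let $s:=K/(N-K)\ge7$, which implies the smallness assumption of that theorem. With $Z_n$ and $T_n$, and for $n$ large in terms of $b$, $\sigma$ and $\gamma$, the tolerance $(\gamma/16)^{Cs}$ keeps the approximation within $\gamma/4$ of one branch. The tolerance $10(1+1/\gamma)^{-s}$ is too large for every space and every test set. Hence the best possible tolerance $\delta$ satisfies

$$\ln\frac1\delta\ \asymp\ \frac{K}{N-K}\,\ln\frac2\gamma ,$$

with constants depending only on $b$ and $d$.

## 6 Conclusion and Outlook

For problems with finitely many KKT points per parameter, any fixed fraction of well-placed extra test parameters prevents bounded normalized Gaussian approximations with small residual from switching branches on fine grids. A vanishing fraction does not suffice for any linear ansatz. For separated branches and a small surplus $N-K$, we determined the worst-case trade-off between surplus and tolerance up to a constant in the exponent.

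These results certify an approximation once it has been found. They do not guarantee that a local solver reaches a small residual, or that the branch consists of minimizers. The constants have not been optimized, and the grid size required by Lemma 3.3 can be very large. It remains open to find the best constant in the exponent, to treat scattered basis parameters, and to allow infinite sets of KKT points, such as those caused by non-unique multipliers.
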